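\documentclass[journal,twoside,9pt]{IEEEtran}

\usepackage{amsmath,amssymb,amsfonts,amsthm}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\tr}{\mathrm{tr}}

\begin{document}

\title{Complementary $H_2$ and $H_\infty$ Consensus Design over Connected
Undirected Graphs: A Direct Dissipation Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}


\IEEEtitleabstractindextext{%
\begin{abstract}
This paper gives a short, self-contained proof of the two design theorems of
Li, Jiao and Chen for identical linear agents on a fixed connected undirected
graph. In the first theorem, a set of matrix inequalities yields an
observer-based protocol with a prescribed $H_2$ bound, for uncorrelated process
and measurement noises, the latter being normalized. In the second, two linear
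matrix inequalities yield a residual-driven compensator with a prescribed
$H_\infty$ bound, provided that the input matrix has full column rank and the
observer receives the total control input. We derive both from one dissipation
inequality for the whole network, obtained by writing the Laplacian as a
matrix-weighted mean of its extreme nonzero eigenvalues. The $H_\infty$ theorem
follows by substitution, and the $H_2$ theorem by one completion of squares.
No modal subsystems, bounded real lemma or separation theorem are needed.
As in the original result, the $H_2$ bound concerns the network without the
compensator.
\end{abstract}

\begin{IEEEkeywords}
Consensus, distributed control, dissipativity, linear matrix inequality,
$H_2$ control, $H_\infty$ control.
\end{IEEEkeywords}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

A consensus protocol is usually expected both to filter noise and to withstand
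disturbances whose statistics are unknown. These demands are measured by an
$H_2$ norm and an $H_\infty$ norm, and they tend to compete. For a single
plant, the architectures in \cite{zhouren,chenzhoutan} assign them to different
parts of the controller: a nominal controller is fixed first, and a second one
reacts only to a residual signal. Li, Jiao and Chen \cite{ljc} carried this idea
over to networks of identical linear agents on a fixed connected undirected
graph. Their solution consists of two design theorems, \cite[Theorem 2]{ljc} for
the nominal $H_2$ protocol and \cite[Theorem 4]{ljc} for the $H_\infty$
compensator. Our theorem and equation numbers for \cite{ljc} refer to its arXiv
version.

The proofs in \cite{ljc} follow the modal approach to network performance
\cite{massioni,liduanchen}. For each of the two norms, the network is first
shown to be equivalent to $N-1$ small systems, one for each nonzero Laplacian
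eigenvalue. The $H_2$ subsystems are rescaled and passed to the separation
lemma of Jiao, Trentelman and Camlibel \cite{jtc}, which extends the
discrete-time result of \cite{haesaert}. The proof of that lemma, in turn, moves
between the two dual matrix inequality descriptions of the $H_2$ norm. The
$H_\infty$ subsystems are treated by the bounded real lemma, a Schur complement,
a congruence, and a convexity argument in the eigenvalue.

The purpose of this paper is to show that this chain of reductions can be
bypassed. The key observation is that the Laplacian can be interpolated between
its extreme nonzero eigenvalues with positive semidefinite \emph{matrix}
weights. The dissipation inequality of the whole network is then the weighted
sum of two agent-size inequalities. When the input matrix has full column rank
and the observer receives the total input, those two inequalities are exactly
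the hypotheses of the $H_\infty$ theorem. For the $H_2$ theorem, under the noise
normalization of \cite{ljc}, the same observation bounds the state feedback
cost. A completion of squares along the impulse response then accounts for the
observer. The hypotheses, gains and bounds are those of \cite{ljc}. Two points
in the printed text need care, namely a transposed matrix block and the input
of the observer; see Remarks \ref{rem_typo} and \ref{rem_input}.

The individual tools are classical. Storage functions go back to Willems
\cite{willems}. The network storage function used below appears in the state
feedback analysis of \cite{lipschitz}, where the $H_\infty$ estimate is
completed by diagonalization. Endpoint interpolation of a symmetric matrix is
the basic device of the Mond--Pe\v{c}ari\'c method \cite{mond}, and completing
squares on an adjoint system is a textbook route to the Kalman filter
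\cite{astrom}. What is offered here is the shorter proof obtained by combining
them.

Section \ref{sec_pre} proves the network dissipation lemma, and Section
\ref{sec_prob} describes the problem. The two design theorems are proved in
Section \ref{sec_main}. Section \ref{sec_ex} contains an example, and Section
\ref{sec_con} concludes.

\section{Mathematical Preliminaries}\label{sec_pre}

\subsection{Notations}

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of
a matrix, $\mathbf{1}$ for the all-ones vector, and $\otimes$ for the Kronecker
product. Signals without an agent index are stacked, as in
$x=[x_1^T,\cdots,x_N^T]^T$. In a product with stacked quantities, an agent
matrix such as $A$ stands for $I_N\otimes A$, and a graph matrix such as $\cL$
stands for $\cL\otimes I$. \emph{Agent matrices thus commute with graph
matrices.} For an affine matrix function $E(\lambda)=E_0+\lambda E_1$, we put
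$E(\cL)=I_N\otimes E_0+\cL\otimes E_1$.

\subsection{Graph Theory}

Let $\mathcal{G}$ be a fixed connected undirected graph on $N\geq2$ nodes, with
adjacency matrix $[a_{ij}]$. Its Laplacian $\cL$ acts by
$(\cL x)_i=\sum_j a_{ij}(x_i-x_j)$. It is symmetric, its kernel is spanned by
$\mathbf{1}$, and its eigenvalues are $0<\lambda_2\leq\cdots\leq\lambda_N$.
The orthogonal projector $\cM=I-\frac1N\mathbf{1}\mathbf{1}^T$ has trace $N-1$
and satisfies
\[
\cM\cL=\cL\cM=\cL,\qquad \lambda_2\cM\leq\cL\leq\lambda_N\cM .
\]
Set $\Theta=(\cL-\lambda_2\cM)/(\lambda_N-\lambda_2)$, or $\Theta=0$ if
$\lambda_2=\lambda_N$. In either case,
\begin{equation}\label{mean}
\cL=\lambda_2(\cM-\Theta)+\lambda_N\Theta,\qquad 0\leq\Theta\leq\cM .
\end{equation}

\subsection{A Result on Network Performance}

We use the time-domain meaning of the two norms \cite{zhoudoyle}. For a stable,
strictly proper system with impulse response $g$, the squared $H_2$ norm is
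$\int_0^\infty|g|^2dt$, and the $H_\infty$ norm is the induced $L_2$ gain from
zero initial state.

Consider the network
\begin{equation}\label{net}
\dot\chi=\mathsf{A}(\cL)\chi+\mathsf{B}(\cL)w,\qquad z=\cM\mathsf{C}\chi,
\end{equation}
where $\mathsf{A}(\lambda)$ and $\mathsf{B}(\lambda)$ are affine and
$\mathsf{C}$ is constant. The disagreement $\cM\chi$ determines $z$ and obeys
the same equation with input $\cM w$.

\begin{lemma}\label{key}
Let $P>0$ and $\gamma>0$. Suppose that the quadratic form
\begin{equation}\label{form}
q_\lambda(\eta,d)=2\eta^TP\big(\mathsf{A}(\lambda)\eta+\mathsf{B}(\lambda)d\big)
+|\mathsf{C}\eta|^2-\gamma^2|d|^2
\end{equation}
is negative definite for $\lambda=\lambda_2$ and $\lambda=\lambda_N$. Then the
following hold for \eqref{net}.
\begin{itemize}
\item[i)] If $w=0$, then $\cM\chi\to0$ exponentially and
\[
\int_0^\infty|z|^2dt\leq\chi(0)^T(\cM\otimes P)\chi(0).
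\]
\item[ii)] The transfer function from $w$ to $z$ is stable and has $H_\infty$
norm less than $\gamma$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Omega(\lambda)=\Omega_0+\lambda\Omega_1$ be the symmetric matrix of the
form $q_\lambda(\eta,d)+\varepsilon(\eta^TP\eta+|d|^2)$, with
$\varepsilon\in(0,\gamma^2)$ so small that $\Omega(\lambda_2)\leq0$ and
$\Omega(\lambda_N)\leq0$. Put $J=\chi^T(\cM\otimes P)\chi$, and let $\rho$ stack
the pairs $(\chi_i,w_i)$. Using $\cM^2=\cM$, $\cM\cL=\cL$, and then
\eqref{mean}, we get
\begin{equation}\label{diss}
\begin{aligned}
&\dot J+\varepsilon J+|z|^2-(\gamma^2-\varepsilon)|\cM w|^2\\
&\quad=\rho^T\big[\cM\otimes\Omega_0+\cL\otimes\Omega_1\big]\rho\\
&\quad=\rho^T\big[(\cM-\Theta)\otimes\Omega(\lambda_2)
+\Theta\otimes\Omega(\lambda_N)\big]\rho\leq0,
\end{aligned}
\end{equation}
since a Kronecker product of positive semidefinite matrices is positive
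semidefinite. For $w=0$, this gives $J(t)\leq e^{-\varepsilon t}J(0)$ and
$\int_0^\infty|z|^2dt\leq J(0)$, which is i). In particular, the disagreement
dynamics are stable. For $\chi(0)=0$, integrating \eqref{diss} gives
$\int_0^\infty|z|^2dt\leq(\gamma^2-\varepsilon)\int_0^\infty|w|^2dt$, which is
ii).
\end{proof}

\section{The $H_2$ and $H_\infty$ Consensus Problem}\label{sec_prob}

The agents and their performance outputs are those of \cite{ljc}. In stacked
form they read
\begin{equation}\label{agents}
\begin{aligned}
\dot x&=Ax+B_0w_0+B_1w+B_2u,\\
y&=C_2x+D_0w_0+D_1w,\qquad z=\cM C_1x .
\end{aligned}
\end{equation}
Agent $i$ has state $x_i\in\mathbf{R}^n$, input $u_i\in\mathbf{R}^p$ and
measurement $y_i\in\mathbf{R}^{m_1}$. It is affected by a unit-intensity white
noise $w_{0i}$ and a disturbance $w_i$.

A protocol achieves \emph{consensus} if $x_i-x_j\to0$ for all $i,j$ and all
initial states when $w_0=0$ and $w=0$. Let $T_{w_0z}$ and $T_{wz}$ be the
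closed-loop transfer functions, and fix $\gamma_2,\gamma_\infty>0$. The protocol
achieves \emph{$H_2$ consensus} if, in addition,
$\|T_{w_0z}\|_2<\gamma_2$. It achieves \emph{$H_\infty$ consensus} if, in
addition, $\|T_{wz}\|_\infty<\gamma_\infty$. The complementary design meets the
first requirement with a nominal protocol, and then adds a compensator to meet
the second.

\section{A Direct Proof of the Two-step Design}\label{sec_main}

\subsection{Relative Output Feedback Case}

Each agent runs an observer for its relative state $(\cL x)_i$ and forms a
residual $f_i$:
\begin{equation}\label{protocol}
\begin{aligned}
\dot v&=(A-GC_2)v+\cL(B_2u+Gy),\\
u&=Fv+u_\infty,\qquad f=C_2v-\cL y .
\end{aligned}
\end{equation}
Here $u_\infty$ is the output of the compensator. In terms of the error
$e=v-\cL x$, equations \eqref{agents} and \eqref{protocol} become
\begin{equation}\label{loop}
\begin{aligned}
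\dot x&=(A+\cL B_2F)x+B_2(Fe+u_\infty)+B_0w_0+B_1w,\\
\dot e&=(A-GC_2)e+\cL(GD_0-B_0)w_0+\cL(GD_1-B_1)w,\\
f&=C_2e-\cL(D_0w_0+D_1w).
\end{aligned}
\end{equation}

\subsubsection{Step One}

Let $u_\infty=0$ and $w=0$. The noise is normalized as follows.

\begin{assumption}\label{ass}
$D_0B_0^T=0$ and $D_0D_0^T=I$.
\end{assumption}

The first result is \cite[Theorem 2]{ljc}.

\begin{theorem}\label{th2}
Let $\mathcal{G}$ be connected and let Assumption \ref{ass} hold. Suppose that
$Q>0$, $\bar P>0$, $W>0$ and $\tau>0$ satisfy
\begin{gather}
AQ+QA^T-QC_2^TC_2Q+B_0B_0^T<0,\label{ric}\\
\begin{bmatrix}\bar PA^T+A\bar P-\tau B_2B_2^T&\bar PC_1^T\\
C_1\bar P&-I\end{bmatrix}<0,\label{lmiP}\\
\begin{bmatrix}\bar P&QC_2^T\\ C_2Q&W\end{bmatrix}>0,\label{lmiW}\\
\tr(W)+\tr(C_1QC_1^T)<\frac{\gamma_2^2}{N-1}.\label{budget}
\end{gather}
Take $G=QC_2^T$ and $F=-cB_2^T\bar P^{-1}$ with $c\geq\tau/(2\lambda_2)$. Then
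\eqref{protocol} with $u_\infty=0$ achieves $H_2$ consensus.
\end{theorem}

\begin{proof}
Put $P=\bar P^{-1}$. For $\lambda\geq\lambda_2$ and $\eta\neq0$, evaluating
\eqref{lmiP} at $(P\eta,C_1\eta)$ and using $2c\lambda\geq\tau$ gives
\[
2\eta^TP(A+\lambda B_2F)\eta+|C_1\eta|^2<0 .
\]
So Lemma \ref{key} applies to $\dot\chi=(A+\cL B_2F)\chi$, with
$\mathsf{B}=0$, $\mathsf{C}=C_1$ and any $\gamma>0$. By \eqref{ric},
$(A-GC_2)Q+Q(A-GC_2)^T<0$, so $A-GC_2$ is Hurwitz. The pair $(\cM x,e)$ in
\eqref{loop} therefore evolves as a cascade of two exponentially stable systems,
and consensus follows.

Write the unforced output of \eqref{loop} as $z(t)=Z(t)x(0)+K(t)e(0)$. Since a
matrix commutes with its exponential,
\[
\dot Z=Z(A+\cL B_2F),\qquad \dot K=ZB_2F+K(A-GC_2),
\]
with $Z(0)=\cM C_1$ and $K(0)=0$. Set $Y=K\cL$ and $X=Z-Y$. Then $X$ and the
impulse response $g$ from $w_0$ to $z$ satisfy
\[
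\dot X=XA+YGC_2,\qquad g=XB_0+YGD_0 .
\]
Assumption \ref{ass} gives $|g|^2=|XB_0|^2+|YG|^2$. By \eqref{ric} and
$C_2Q=G^T$,
\begin{equation}\label{square}
\begin{aligned}
\frac{d}{dt}\tr(XQX^T)&\leq|XG|^2-|XB_0|^2+2\,\tr(YGG^TX^T)\\
&=|ZG|^2-|g|^2 .
\end{aligned}
\end{equation}
The columns of $ZG$ are the outputs of the network $\dot\chi=(A+\cL B_2F)\chi$
started at the columns of $I_N\otimes G$. Integrate \eqref{square}, drop the
nonnegative terminal value, and apply Lemma \ref{key} i) to each column:
\[
\int_0^\infty|g|^2dt\leq\tr\big(\cM\otimes C_1QC_1^T\big)
+\tr\big(\cM\otimes G^TPG\big).
\]
Finally, $\tr(\cM)=N-1$, and \eqref{lmiW} says that $G^TPG<W$. Hence the
right-hand side is less than $\gamma_2^2$ by \eqref{budget}.
\end{proof}

\begin{remark}\label{rem_typo}
In \cite[(14)]{ljc}, the off-diagonal blocks of \eqref{lmiW} are interchanged,
so their sizes do not fit unless $m_1=n$. The form \eqref{lmiW} is the one that
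expresses the trace condition \cite[(17)]{ljc} used in the proof there.
\end{remark}

\begin{remark}
Inequality \eqref{square} takes the place of the separation lemma of \cite{jtc}.
Both rest on the choice $G=QC_2^T$. Here the substitution $Y=K\cL$ removes the
graph from the equation for $X$, so one calculation covers the whole network.
\end{remark}

\subsubsection{Step Two}

Keep $F$ and $G$, let $w_0=0$, and connect the compensator
\begin{equation}\label{comp}
\begin{bmatrix}\dot\nu_i\\ u_{\infty i}\end{bmatrix}
=\mathfrak{K}\begin{bmatrix}\nu_i\\ f_i\end{bmatrix},\qquad
\mathfrak{K}=\begin{bmatrix}A_c&B_c\\ C_c&D_c\end{bmatrix},
\end{equation}
where $\nu_i\in\mathbf{R}^n$. With $\chi_i=(x_i,e_i,\nu_i)$, the closed loop
\eqref{loop}, \eqref{comp} is the network \eqref{net} with
\begin{equation}\label{closed}
\begin{aligned}
\mathsf{A}(\lambda)&=\mathfrak{A}(\lambda)+\mathfrak{B}_2\mathfrak{K}\mathfrak{C}_2,
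\qquad \mathsf{C}=\mathfrak{C}_1,\\
\mathsf{B}(\lambda)&=\mathfrak{B}_1(\lambda)
+\mathfrak{B}_2\mathfrak{K}\mathfrak{D}_1(\lambda),
\end{aligned}
\end{equation}
where
\begin{gather*}
\mathfrak{A}(\lambda)=\begin{bmatrix}A+\lambda B_2F&B_2F&0\\0&A-GC_2&0\\0&0&0
\end{bmatrix},\quad
\mathfrak{B}_2=\begin{bmatrix}0&B_2\\0&0\\I&0\end{bmatrix},\\
\mathfrak{B}_1(\lambda)=\begin{bmatrix}B_1\\ \lambda(GD_1-B_1)\\0\end{bmatrix},
\quad
\mathfrak{D}_1(\lambda)=\begin{bmatrix}0\\-\lambda D_1\end{bmatrix},\\
\mathfrak{C}_1=\begin{bmatrix}C_1&0&0\end{bmatrix},\quad
\mathfrak{C}_2=\begin{bmatrix}0&0&I\\0&C_2&0\end{bmatrix}.
\end{gather*}
Up to the order of the coordinates, this is the network \cite[(23)]{ljc}. The
second result is \cite[Theorem 4]{ljc}.

\begin{theorem}\label{thinf}
Let $\mathcal{G}$ be connected and let $B_2$ have full column rank. Choose a
nonsingular $T$ with
$T\mathfrak{B}_2=\left[\begin{smallmatrix}I\\0\end{smallmatrix}\right]$, and put
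$\bar{\mathfrak{A}}=T\mathfrak{A}T^{-1}$,
$\bar{\mathfrak{B}}_1=T\mathfrak{B}_1$ and
$\bar{\mathfrak{C}}_k=\mathfrak{C}_kT^{-1}$ for $k=1,2$. Suppose that there are
conformably partitioned matrices
\[
S=\begin{bmatrix}S_{11}&0\\0&S_{22}\end{bmatrix}>0,\qquad
V=\begin{bmatrix}V_1\\0\end{bmatrix}
\]
such that, for $\lambda=\lambda_2$ and $\lambda=\lambda_N$,
\begin{equation}\label{lmiinf}
\begin{bmatrix}\Upsilon(\lambda)&
S\bar{\mathfrak{B}}_1(\lambda)+V\mathfrak{D}_1(\lambda)\\
\big(S\bar{\mathfrak{B}}_1(\lambda)+V\mathfrak{D}_1(\lambda)\big)^T&
-\gamma_\infty^2I\end{bmatrix}<0,
\end{equation}
where
\[
\Upsilon(\lambda)=\bar{\mathfrak{A}}(\lambda)^TS+S\bar{\mathfrak{A}}(\lambda)
+\bar{\mathfrak{C}}_2^TV^T+V\bar{\mathfrak{C}}_2
+\bar{\mathfrak{C}}_1^T\bar{\mathfrak{C}}_1 .
\]
Then \eqref{protocol} and \eqref{comp} with $\mathfrak{K}=S_{11}^{-1}V_1$
achieve $H_\infty$ consensus.
\end{theorem}

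\begin{proof}
The block structure gives $V=ST\mathfrak{B}_2\mathfrak{K}$. By \eqref{closed},
the quadratic form of \eqref{lmiinf} at $(T\eta,d)$ is therefore
\[
2\eta^TT^TST\big(\mathsf{A}(\lambda)\eta+\mathsf{B}(\lambda)d\big)
+|\mathsf{C}\eta|^2-\gamma_\infty^2|d|^2 .
\]
This is \eqref{form} with $P=T^TST>0$ and $\gamma=\gamma_\infty$. Lemma
\ref{key} gives $\|T_{wz}\|_\infty<\gamma_\infty$, and $\cM\chi\to0$ when $w=0$.
\end{proof}

\begin{remark}\label{rem_input}
The observer in \eqref{protocol} is driven by the total input $u$. This is what
the error equation \cite[(22)]{ljc} requires, and it produces the network
\cite[(23)]{ljc} about which \cite[Theorem 4]{ljc} is stated. The observer
displayed in \cite[(19)]{ljc} contains only the nominal input $Fv$. The two
agree in Step One. In Step Two, the latter would add $-\cL B_2u_\infty$ to
$\dot e$, and Section \ref{sec_ex} shows that consensus could then fail.
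\end{remark}

\begin{remark}
As in \cite{ljc}, Theorem \ref{th2} bounds the $H_2$ norm with the compensator
disconnected. Once \eqref{comp} is connected, noise enters $u_\infty$ through
$f$, and no claim is made that the bound $\gamma_2$ persists. The modal
equivalences \cite[Theorems 1 and 3]{ljc}, which serve there as steps toward the
design theorems, are neither used nor reproved here.
\end{remark}

\subsection{Absolute Output Feedback Case}

When each agent measures its own output, \cite{ljc} uses local observers and
feeds the compensator \eqref{comp} with relative residuals:
\begin{equation}\label{abs}
\begin{aligned}
\dot{\breve v}&=A\breve v+B_2u+G(y-C_2\breve v),\\
u&=F\cL\breve v+u_\infty,\qquad f=\cL(C_2\breve v-y).
\end{aligned}
\end{equation}
No separate analysis is needed. The signal $v=\cL\breve v$ satisfies
\eqref{protocol} with the same $u$ and $f$, and $v(0)=0$ when $\breve v(0)=0$.
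Hence Theorems \ref{th2} and \ref{thinf} hold for \eqref{abs} under the same
hypotheses and with the same gains.

\section{An Example}\label{sec_ex}

The following example can be checked by hand. Take two scalar agents joined by
an edge, so that $\lambda_2=\lambda_N=2$, with
\[
A=B_0=0,\qquad B_1=B_2=C_1=C_2=D_0=D_1=1 .
\]
The conditions of Theorem \ref{th2} hold with $Q=\bar P=1$ and
$\tau=W=\gamma_2=2$. For $c=\frac12$, the gains are $G=1$ and $F=-\frac12$.

Next let $T$ be the permutation $(x,e,\nu)\mapsto(\nu,x,e)$, and take
$S_{11}=I_2$, $S_{22}=5$, $V_1=-I_2$ and $\gamma_\infty=6$. Then
$\mathfrak{K}=-I_2$, so $u_\infty=-f$. The quadratic form of \eqref{lmiinf} is
\[
-\big(\tfrac12x+3e\big)^2-\big(\tfrac12x-6d\big)^2-\tfrac12x^2-e^2-2\nu^2,
\]
which is negative definite. Theorem \ref{thinf} thus yields $H_\infty$ consensus.

Suppose now that the observer receives only $Fv$. With $w_0=0$ and $w=0$, the
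differences $\delta_x=x_1-x_2$ and $\delta_e=e_1-e_2$ obey
\[
\dot\delta_x=-\delta_x-\tfrac32\delta_e,\qquad \dot\delta_e=\delta_e ,
\]
and $\delta_x$ is unbounded whenever $\delta_e(0)\neq0$. So the total input in
\eqref{protocol} cannot be replaced by the nominal one.

\section{Conclusions}\label{sec_con}

For identical linear agents on a fixed connected undirected graph, we have
proved both design theorems of the complementary approach, under their original
hypotheses and with the observer driven by the total input. The network enters
through the single dissipation inequality \eqref{diss}. The $H_\infty$ theorem
is an instance of it, and the nominal $H_2$ theorem needs only the completion of
squares \eqref{square} in addition. The interpolation \eqref{mean} relies on the
symmetry of the Laplacian, so directed graphs are not covered.

\end{document}
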